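\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}

\def\reals{{\mathbb R}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\I{{\mathbf I}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Robust and differentially private mean estimation\\ without iterative filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator that runs on pooled data has to protect its honest contributors and withstand its dishonest ones. Liu, Kong, Kakade and Oh proved that both can be done efficiently for the mean of a high-dimensional sub-Gaussian distribution. Their proof makes an iterative outlier filter private, which requires following a hidden set of surviving samples through two nested loops. We give a short, self-contained proof of their theorem, with the same accuracy and run-time and a slightly better sample complexity. Our estimator, PRISM, keeps no such set. Each of its $O(\log d)$ rounds truncates the original data to an ellipsoid and releases a noisy mean and covariance, which locate the true mean within a subspace. Matrix multiplicative weights make these subspaces cover every direction, and least squares combines the answers. Privacy follows from basic composition. We also recover the companion results for heavy tails and for exponential time.
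\end{abstract}

\section{Introduction}

Data collected from many parties carries two risks. A published statistic may reveal what one party contributed, and some parties may submit false records to move that statistic. Differential privacy (DP) addresses the first risk and robust statistics the second. In high dimensions the standard remedies are hard to combine. An efficient robust estimator typically decides whether to keep a record by looking at all the others, whereas privacy is easiest to prove when records are handled separately.

Liu, Kong, Kakade and Oh \cite{LKKO} overcame this conflict with PRIME, the first efficient mean estimator that is both private and robust. In this paper we prove their guarantee with a different estimator, whose complete analysis (Appendix~\ref{app:main}) takes about two pages. The only outside results it uses are the Gaussian mechanism, basic composition, the Golden--Thompson inequality and textbook concentration bounds.

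\medskip\noindent{\bf Sub-Gaussian distributions.}
The main theorem of \cite{LKKO} (Theorem~6 there) achieves error $O(\alpha\sqrt{\log(1/\alpha)})$ under an $\alpha$-fraction of corruption with $\widetilde O(d/\alpha^2+d^{3/2}\log(1/\delta)/(\alpha\eps))$ samples, with no prior bound on the mean. It is contained in the following statement.

\begin{thm}[Informal Theorem~\ref{thm:main}, polynomial time]\label{thm:informal}
PRISM is $(\eps,\delta)$-DP and runs in time $\widetilde O(d^3+nd^2)$. Given $\alpha$-corrupted samples from a sub-Gaussian distribution with identity covariance and any mean $\mu\in\reals^d$, its error is $O(\alpha\sqrt{\log(1/\alpha)})$ w.h.p.\ once
$n=\widetilde\Omega\big(d/\alpha^2+d^{3/2}\log^{1/2}(1/\delta)/(\alpha\eps)+d\log(1/\delta)/\eps\big)$.
\end{thm}

Hopkins, Kamath, Majid and Narayanan \cite{HKMN} have since reduced $d^{3/2}$ to $d$ in polynomial time, using sum-of-squares relaxations and sampling from convex bodies. PRISM does not match their sample complexity. Its purpose is to reach the guarantee of \cite{LKKO}, run-time included, by elementary means (Table~\ref{tbl}).

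\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
 & Sample size & Run-time & Access to the data\\\hline
PRIME \cite{LKKO} & $\frac{d}{\alpha^2}+\frac{d^{3/2}\log(1/\delta)}{\alpha\eps}$ & $d^3+nd^2$ & $O(\log^2 d)$ filtering steps\\\hline
\cite{HKMN} & $\frac{d}{\alpha^2}+\frac{d}{\alpha\eps}+\frac{\log(1/\delta)}{\eps}$ & polynomial & sum-of-squares score\\\hline
PRISM [Theorem~\ref{thm:main}] & $\frac{d}{\alpha^2}+\frac{d^{3/2}\log^{1/2}(1/\delta)}{\alpha\eps}+\frac{d\log(1/\delta)}{\eps}$ & $d^3+nd^2$ & $O(\log d)$ truncations\\\hline
\end{tabular}
\caption{Efficient $(\eps,\delta)$-DP estimators with error $\widetilde O(\alpha)$ on $\alpha$-corrupted sub-Gaussian data. Sample sizes and run-times are given up to logarithmic factors.}
\label{tbl}
\end{table}

A complementary result of \cite{LKKO} (Theorem~7 there) saves a factor of $d^{1/2}$ at the price of exponential time. Our lemmas give it with one further paragraph of proof.

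\begin{thm}[Informal Theorem~\ref{thm:exp}, exponential time]
Algorithm~\ref{alg:exp} is $(\eps,\delta)$-DP and attains the error of Theorem~\ref{thm:informal} w.h.p.\ once $n=\widetilde\Omega(d/\alpha^2+d/(\alpha\eps)+d^{1/2}\log^{3/2}(1/\delta)/\eps)$.
\end{thm}

\noindent{\bf Heavy-tailed distributions.}
The distribution enters our analysis through one scale parameter. Changing that parameter gives Theorems~8 and~9 of \cite{LKKO}.

\begin{thm}[Informal Theorem~\ref{thm:ht}]
If the covariance is only known to be at most $\I$, error $O(\alpha^{1/2})$ is attained with probability $0.9$ by PRISM once $n=\widetilde\Omega(d^{3/2}\log(1/\delta)/(\alpha\eps))$, and by Algorithm~\ref{alg:exp} once $n=\widetilde\Omega(d/(\alpha\eps)+d^{1/2}\log^{3/2}(1/\delta)/\eps)$.
\end{thm}

\subsection{Technical contributions}

A filter searches for one subset of the data whose variance is small in {\em every} direction. Most of the proof in \cite{LKKO} is spent maintaining that subset. A contraction lemma bounds its sensitivity, a private threshold search makes each step productive, and a supermartingale limits the loss of clean samples. An outer loop of epochs adapts the step size to the shrinking covariance.

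We observe that no such subset is needed. It is enough to have several estimates, each accurate on a known subspace, if the subspaces together cover every direction evenly. A single truncation at a fixed radius produces one such estimate, by an argument of Lai, Rao and Vempala \cite{LRV}. Our contribution is to boost their step by running matrix multiplicative weights (MMW) on the {\em projections} onto these subspaces.

This removes each of the difficulties above. Whether a sample is truncated depends only on that sample and on quantities already released, so sensitivities can be read off directly. Every round restarts from the original data, so losses of clean samples do not accumulate. Projections have norm at most one, so MMW needs no epochs and no tuning of its step size.

\subsection{Preliminary on differential privacy (DP)}\label{sec:dp}

Two datasets of size $n$ are {\em neighboring} if they differ in one entry. The size $n$ is public, as it is in \cite{LKKO}, where it sets the noise levels. An absent record can be encoded as a dummy point.

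\begin{definition}
A randomized query $q$ is $(\eps,\delta)$-DP if $\prob(q(S)\in E)\le e^\eps\,\prob(q(S')\in E)+\delta$ for all neighboring $S,S'$ and all events $E$.
\end{definition}

We need three facts from \cite{DR}. Post-processing preserves DP. Under adaptive composition, the $\eps$'s add and the $\delta$'s add. Finally, suppose that $\|f(S)-f(S')\|_2\le\Delta$ for all neighbors and that $\eps<1$. Then adding independent centered Gaussians of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta)}/\eps$ to the entries of $f(S)$ is $(\eps,\delta)$-DP. This is the {\em Gaussian mechanism}.

\subsection{Problem formulation}

We work in the model of \cite{LKKO}.

\begin{asmp}\label{asmp:sg}
Clean samples $y_1,\dots,y_n\in\reals^d$ are i.i.d.\ with unknown mean $\mu$ and covariance $\I$, and $\E\exp(v^\top(y_i-\mu))\le\exp(\|v\|_2^2/2)$ for all $v\in\reals^d$. After seeing them, an adversary overwrites at most $\alpha n$ of them arbitrarily. We observe the result $S=(x_1,\dots,x_n)$.
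\end{asmp}

Throughout, $\alpha\in(0,0.1]$, $\eps\in(0,1]$, and $\delta,\zeta\in(0,1/2]$, where $\zeta$ is a failure probability. The main theorem of \cite{LKKO} likewise requires $\alpha$ to be below a constant $c<0.1$, and PRIME caps its privacy budget at $0.9$.

\medskip\noindent{\bf Notations.}
For matrices, $\|\cdot\|_2$ is the spectral norm and $\ip XY=\Tr(X^\top Y)$. A {\em density matrix} is a symmetric $W\succeq0$ with $\Tr W=1$, and $\|x\|_W=(x^\top Wx)^{1/2}$. All projections are orthogonal. The letter $C$ is a sufficiently large universal constant that may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Omega$ suppress powers of $\log d$, $\log n$ and $\log(1/\alpha)$. Run-times count real arithmetic operations, with $\widetilde O(d^3)$ charged for a symmetric eigendecomposition.

\medskip\noindent{\bf Outline.}
\S\ref{sec:prism} describes PRISM and states the lemmas behind it, and \S\ref{sec:analysis} gives its guarantee. \S\ref{sec:exp} treats exponential time. The appendices contain related work, the heavy-tailed case and the proofs.

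\section{PRISM: efficient algorithm based on private subspace means}\label{sec:prism}

We first recall the non-private idea on which each round is built.

\subsection{Background on (non-private) dimension halving}

We use the following version of a standard regularity condition \cite{DKKLMS,SCV,DK}.

\begin{definition}[Stability]\label{def:stable}
A dataset $S$ of size $n\ge1/\alpha$ is {\em $(\alpha,\rho)$-stable around $\mu$} if there is a set $G\subseteq[n]$ with $|G|\ge(1-\alpha)n$ such that every $A\subseteq G$ with $|A|\ge(1-3\alpha)n$ satisfies
\begin{equation}\label{eq:stable}
\Big\|\frac1n\sum_{i\in A}(x_i-\mu)\Big\|_2\le\alpha\rho
\qquad\text{and}\qquad
\Big\|\frac1n\sum_{i\in A}(x_i-\mu)(x_i-\mu)^\top-\I\Big\|_2\le\alpha\rho^2 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:sg}
There is a universal constant $C_0$ such that, under Assumption~\ref{asmp:sg} and for $n\ge(d+\log(1/\zeta))/(\alpha^2\log(1/\alpha))$, the dataset is $(\alpha,C_0\sqrt{\log(1/\alpha)})$-stable around $\mu$ with probability at least $1-\zeta$.
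\end{lemma}

This lemma is well known, and Appendix~\ref{app:sg} includes a proof. Our goal is therefore error $O(\alpha\rho)$ on a stable dataset.

Lai, Rao and Vempala \cite{LRV} truncate the data to a ball around the coordinate-wise median. In our notation its radius is $O(\rho\sqrt d)$. The remaining outliers add only $O(\alpha\rho^2d)$ to the trace of the covariance, so half of the eigenvalues are $1+O(\alpha\rho^2)$. On the corresponding eigenspace the empirical mean has error $O(\alpha\rho)$, and one recurses on the other half of the space. The $\log d$ levels contribute orthogonal errors, giving a bound of $O(\alpha\rho\sqrt{\log d})$. We need to remove the factor $\sqrt{\log d}$.

\subsection{A framework for boosting subspace estimates}

We let the subspaces overlap, so that errors are averaged instead of added. Suppose that for any density matrix $U$ a query $q_{\rm sub}$ returns a projection $Q$ with $\ip UQ\ge1/2$, together with an estimate of $\mu$ that is accurate on the range of $Q$. The halving step above is the case $U=\I/d$. Algorithm~\ref{alg:prism} concentrates $U$ on the directions covered least so far, and outputs a minimizer of $\sum_t\|Q_t(\hat\mu-\mu_t)\|_2^2$.

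\begin{algorithm}[ht]
\caption{PRIvate Subspace Means (PRISM)}\label{alg:prism}
\DontPrintSemicolon
\KwIn{$S$, $\alpha$, $\rho$, $(\eps,\delta)$}
$T\gets\lceil6\log(2d)\rceil$, \ $H_0\gets0$\;
\For{$t=1,\dots,T$}{
 $U_t\gets e^{-H_{t-1}}/\Tr e^{-H_{t-1}}$\;
 $(\mu_t,Q_t)\gets q_{\rm sub}(S,U_t,\alpha,\rho,\eps/T,\delta/T)$\hfill[Algorithm~\ref{alg:sub}]\;
 $H_t\gets H_{t-1}+Q_t$\;
}
\KwOut{$\hat\mu=H_T^{+}\sum_{t=1}^TQ_t\mu_t$, where $H_T^+$ is the pseudo-inverse}
\end{algorithm}

\begin{lemma}[Boosting]\label{lem:boost}
If $\ip{U_t}{Q_t}\ge1/2$ and $\|Q_t(\mu_t-\mu)\|_2\le r$ for all $t\in[T]$, then $\|\hat\mu-\mu\|_2\le6r$.
\end{lemma}

The proof, in Appendix~\ref{app:boost}, shows that $H_T\succeq(T/6)\I$.

\subsection{Private subspace estimation by a single truncation}

\noindent{\bf Centering.}
In place of the median we use a private histogram, following \cite{KV}, with the truncated Laplace noise of \cite{GDGK}. Given $n$ real numbers, the query $q_{\rm center}$ with parameters $(\rho,\eps,\delta)$ sorts them into the bins $[3\rho k,3\rho(k+1))$, $k\in\mathbb Z$. Let $K=1+(2/\eps)\log(1/\delta)$. A bin with count $c$ receives the value $\max\{c+\xi,K\}$, where the $\xi$'s are independent with density proportional to $e^{-\eps|\xi|/2}$ on $[-K,K]$. Empty bins always receive $K$, so they need not be visited. The output is the midpoint of the leftmost bin of largest value, or $0$ if all values equal $K$.

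\begin{lemma}[Centering]\label{lem:center}
The query $q_{\rm center}$ is $(\eps,\delta)$-DP. If $n>10K$ and at least $0.8n$ inputs are within $\sqrt2\rho$ of a number $a$, then its output is always within $3\rho$ of $a$.
\end{lemma}

\noindent{\bf Algorithm.}
Algorithm~\ref{alg:sub} replaces the ball of \cite{LRV} by an ellipsoid in the norm of $W=(U+\I/d)/2$. The term $U$ limits the outliers in the directions of current interest, which gives robustness. The term $\I/d$ bounds the Euclidean radius, which gives privacy.

\begin{algorithm}[ht]
\caption{Private subspace estimate ($q_{\rm sub}$)}\label{alg:sub}
\DontPrintSemicolon
\KwIn{$S$, a density matrix $U$, $\alpha$, $\rho$, $(\eps,\delta)$}
$W\gets(U+\I/d)/2$, with orthonormal eigenvectors $u_1,\dots,u_d$\;
$m\gets\sum_{j=1}^d q_{\rm center}\big((u_j^\top x_i)_{i\in[n]},\rho,\eps/(3d),\delta/(3d)\big)\,u_j$\;
For each $i$, set $z_i\gets x_i$ if $\|x_i-m\|_W\le5\rho$, and $z_i\gets m$ otherwise\;
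$\bar z\gets\frac1n\sum_iz_i$, \ $\Sigma\gets\frac1n\sum_i(z_i-\bar z)(z_i-\bar z)^\top$\;
$R\gets\rho\sqrt{50d}$, \ $s\gets3\sqrt{2\log(4/\delta)}/(n\eps)$\;
Draw $g\in\reals^d$ and $\Gamma\in\reals^{d\times d}$ with i.i.d.\ ${\cal N}(0,1)$ entries\;
$\tilde\mu\gets\bar z+2Rs\,g$, \ $\tilde\Sigma\gets\Sigma+8R^2s\,(\Gamma+\Gamma^\top)/2$\;
$Q\gets$ the projection onto the eigenspaces of $\tilde\Sigma$ with eigenvalue at most $1+520\alpha\rho^2$\;
\KwOut{$(\tilde\mu,Q)$}
\end{algorithm}

\begin{lemma}[One round]\label{lem:round}
The query $q_{\rm sub}$ is $(\eps,\delta)$-DP. Suppose that $S$ is $(\alpha,\rho)$-stable around $\mu$ and that
\[
n\;\ge\;N(\eps,\delta,\zeta)\;\triangleq\;C\Big(\frac{d\sqrt{(d+\log(1/\zeta))\log(1/\delta)}}{\alpha\eps}+\frac{d\log(d/\delta)}{\eps}\Big).
\]
Then for every density matrix $U$, with probability at least $1-\zeta$,
\[
\ip UQ\ge1/2\qquad\text{and}\qquad\|Q(\tilde\mu-\mu)\|_2\le50\alpha\rho .
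\]
\end{lemma}

Lemmas~\ref{lem:center} and~\ref{lem:round} are proved in Appendices~\ref{app:center} and~\ref{app:round}.

\section{Analyses of PRISM}\label{sec:analysis}

Lemmas~\ref{lem:boost} and~\ref{lem:round} give error $300\alpha\rho$ on any stable dataset that is large enough. With Lemma~\ref{lem:sg} this yields the main result.

\begin{thm}\label{thm:main}
PRISM is $(\eps,\delta)$-DP and runs in time $\widetilde O(d^3+nd^2)$. Under Assumption~\ref{asmp:sg}, take $\rho=C_0\sqrt{\log(1/\alpha)}$ and recall that $T=\lceil6\log(2d)\rceil$. If
\begin{equation}\label{eq:n}
n\ge C\Big(\frac{d+\log(1/\zeta)}{\alpha^2\log(1/\alpha)}+\frac{Td\sqrt{(d+\log(1/\zeta))\log(T/\delta)}}{\alpha\eps}+\frac{Td\log(d/\delta)}{\eps}\Big),
\end{equation}
then $\|\hat\mu-\mu\|_2\le300\,C_0\,\alpha\sqrt{\log(1/\alpha)}$ with probability at least $1-\zeta$.
\end{thm}

Appendix~\ref{app:main} contains the proof. For $\zeta=0.1$, the right side of \eqref{eq:n} is at most $d/\alpha^2+d^{3/2}\log(1/\delta)/(\alpha\eps)$ times a polylogarithm of $d$, which is the guarantee of \cite[Theorem~6]{LKKO}. The first term of \eqref{eq:n} makes the sample stable and the third pays for the histograms. The second keeps the noise in the covariance below $\alpha\rho^2$. Its factor $d^{3/2}$ has the same origin as in PRIME: the sensitivity of the covariance is proportional to $d$, and a $d\times d$ Gaussian matrix has norm of order $\sqrt d$.

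\section{Exponential time algorithm with a clipped score}\label{sec:exp}

\noindent{\bf Algorithm.}
The exponential time estimator of \cite{LKKO} scores a candidate by trimmed means. That score has low sensitivity only on resilient data, so resilience must first be tested privately. Clipping around the candidate bounds the sensitivity on all inputs and makes the test unnecessary. Let $\psi(a)=\max\{-10\rho,\min\{a,10\rho\}\}$ and
\[
f(\theta)\;=\;\max_{\|v\|_2=1}\frac1n\sum_{i=1}^n\psi\big(v^\top(x_i-\theta)\big).
\]

\begin{algorithm}[ht]
\caption{Exponential mechanism with a clipped score}\label{alg:exp}
\DontPrintSemicolon
\KwIn{$S$, $\rho$, $(\eps,\delta)$}
For each $j\in[d]$, set $m_j\gets q_{\rm center}\big((x_{i,j})_{i\in[n]},\rho,\eps/(4\sqrt{2d\log(2/\delta)}),\delta/(2d)\big)$\;
Draw $\hat\mu$ from $\{\theta:\|\theta-m\|_2\le4\rho\sqrt d\}$ with density proportional to $e^{-\eps nf(\theta)/(80\rho)}$\;
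\KwOut{$\hat\mu$}
\end{algorithm}

\noindent{\bf Analysis.}
On stable data, $f$ is larger by $\Omega(\alpha\rho)$ far from $\mu$ than near $\mu$. A comparison of volumes, carried out in Appendix~\ref{app:exp}, gives the following.

\begin{thm}\label{thm:exp}
Algorithm~\ref{alg:exp} is $(\eps,\delta)$-DP. If $S$ is $(\alpha,\rho)$-stable around $\mu$ and
\[
n\ge C\Big(\frac{d\log(d/\alpha)+\log(1/\zeta)}{\alpha\eps}+\frac{\sqrt{d\log(1/\delta)}\,\log(d/\delta)}{\eps}\Big),
\]
then $\|\hat\mu-\mu\|_2\le60\alpha\rho$ with probability at least $1-\zeta$.
\end{thm}

Combined with Lemma~\ref{lem:sg}, this gives \cite[Theorem~7]{LKKO}.

\section{Conclusion}

The guarantee of PRIME can be obtained from $O(\log d)$ noisy means and covariances of truncated data. The simplification comes from combining estimates across rounds instead of carrying samples from one round to the next. It would be interesting to know whether a subspace query can be answered without releasing a whole covariance matrix. A spectral implementation of $q_{\rm sub}$ whose sample size is nearly linear in $d$ would, through Lemma~\ref{lem:boost}, give an elementary route to the dimension dependence of \cite{HKMN}.

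\begin{thebibliography}{99}\small

\bibitem{AKTVZ} D.~Alabi, P.~K. Kothari, P.~Tankala, P.~Venkat, and F.~Zhang. Privately estimating a Gaussian: Efficient, robust and optimal. In {\em STOC}, 2023.

\bibitem{AK} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. In {\em STOC}, 2007.

\bibitem{AL} H.~Ashtiani and C.~Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. In {\em COLT}, 2022.

\bibitem{AUZ} H.~Asi, J.~Ullman, and L.~Zakynthinou. From robustness to privacy and back. In {\em ICML}, 2023.

\bibitem{BMD} A.-H. Bateni, A.~Minasyan, and A.~S. Dalalyan. Nearly minimax robust estimator of the mean vector by iterative spectral dimension reduction. arXiv:2204.02323, 2022.

\bibitem{Bhatia} R.~Bhatia. {\em Matrix Analysis}. Springer, 1997.

\bibitem{CDG} Y.~Cheng, I.~Diakonikolas, and R.~Ge. High-dimensional robust mean estimation in nearly-linear time. In {\em SODA}, 2019.

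\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high-dimensions without the computational intractability. {\em SIAM Journal on Computing}, 48(2):742--864, 2019.

\bibitem{DK} I.~Diakonikolas and D.~M. Kane. Recent advances in algorithmic high-dimensional robust statistics. arXiv:1911.05911, 2019.

\bibitem{DHL} Y.~Dong, S.~B. Hopkins, and J.~Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In {\em NeurIPS}, 2019.

\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. {\em Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem{DTTZ} C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. In {\em STOC}, 2014.

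\bibitem{FS} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. {\em Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{GDGK} Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In {\em AISTATS}, 2020.

\bibitem{HKM} S.~B. Hopkins, G.~Kamath, and M.~Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. In {\em STOC}, 2022.

\bibitem{HKMN} S.~B. Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan. Robustness implies privacy in statistical estimation. In {\em STOC}, 2023. arXiv:2212.05015.

\bibitem{HLZ} S.~B. Hopkins, J.~Li, and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. In {\em NeurIPS}, 2020.

\bibitem{KSU} G.~Kamath, V.~Singhal, and J.~Ullman. Private mean estimation of heavy-tailed distributions. In {\em COLT}, 2020.

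\bibitem{KV} V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. In {\em ITCS}, 2018.

\bibitem{KMV} P.~K. Kothari, P.~Manurangsi, and A.~Velingker. Private robust estimation by stabilizing convex relaxations. In {\em COLT}, 2022.

\bibitem{LRV} K.~A. Lai, A.~B. Rao, and S.~Vempala. Agnostic estimation of mean and covariance. In {\em FOCS}, 2016. arXiv:1604.06968.

\bibitem{LKKO} X.~Liu, W.~Kong, S.~Kakade, and S.~Oh. Robust and differentially private mean estimation. In {\em NeurIPS}, 2021. arXiv:2102.09159.

\bibitem{LKO} X.~Liu, W.~Kong, and S.~Oh. Differential privacy and robust statistics in high dimensions. In {\em COLT}, 2022.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. {\em Annals of Statistics}, 49(1):393--410, 2021.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In {\em FOCS}, 2007.

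\bibitem{Ramsay} K.~Ramsay. Computationally tractable robust differentially private mean estimation. arXiv:2606.12654, 2026.

\bibitem{SCV} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In {\em ITCS}, 2018.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem{TCKMS} E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour, and U.~Stemmer. FriendlyCore: Practical differentially private aggregation. In {\em ICML}, 2022.

\bibitem{TRW} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. {\em Journal of Machine Learning Research}, 6:995--1018, 2005.

\bibitem{Ver} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

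\appendix

\section{Related work}

\noindent{\bf Private statistical analysis.}
Locating unbounded data with a private histogram is due to \cite{KV}, and the Gaussian mechanism for covariance matrices is analyzed in \cite{DTTZ}. PRIME \cite{LKKO} uses both. We also take from \cite{LKKO} the plan of using MMW to keep the number of noisy covariances small.

Later efficient estimators with dimension-free robustness mostly rest on convex relaxations. These serve either as scores for the exponential mechanism \cite{HKM,HKMN} or as programs whose solutions are stabilized and then perturbed \cite{KMV,AKTVZ}. The general reductions from privacy to robustness in \cite{HKMN,AUZ} are short, but they do not by themselves give efficient algorithms, and neither does the framework of \cite{LKO}. Subsample-and-aggregate methods \cite{AL,TCKMS} call a robust estimator as a black box. They multiply its sample size by the number of blocks, which leads to $1/(\alpha^2\eps)$ in place of $1/(\alpha\eps)$ for sub-Gaussian data. The recent estimator of \cite{Ramsay} also alternates between clipping to ellipsoids and releasing noisy means. Its ellipsoids have a fixed shape, and its error bound contains a term $\sqrt{d\alpha}$.

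Exponential mechanisms that maximize a one-dimensional robust statistic over directions appear in \cite{KSU,LKKO,LKO}, and clipped directional means appear in \cite{LM}. Algorithm~\ref{alg:exp} is a variation on these constructions, and we claim no new idea for it.

\medskip\noindent{\bf Robust estimation.}
Filtering originates in \cite{DKKLMS} and has a streamlined non-private analysis in \cite{HLZ}. Scoring a sample by its norm under a density matrix appears in \cite{CDG,DHL}, and \cite{DHL} chooses that matrix by MMW on covariances. These methods aim at a single good weighting of the samples.

The closest precursor of our argument is the dimension halving of \cite{LRV}, extended to adversarially corrupted sub-Gaussian data in \cite{BMD}. The bounds in both papers carry a factor $\sqrt{\log d}$. The accuracy part of Lemma~\ref{lem:round} is their trace argument with a general $U$ in place of the identity. Lemma~\ref{lem:boost} follows the pattern of boosting \cite{FS} and uses the usual MMW potential \cite{TRW,AK}. We do not know of earlier work that combines the two.

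\section{Main results under heavy-tailed distributions}

\begin{asmp}\label{asmp:ht}
The dataset is generated as in Assumption~\ref{asmp:sg}, except that the clean distribution is only required to have mean $\mu$ and covariance at most $\I$.
\end{asmp}

\begin{thm}\label{thm:ht}
Under Assumption~\ref{asmp:ht} with $\alpha\le0.05$, run either algorithm with $2\alpha$ in place of $\alpha$ and with $\rho=11/\sqrt\alpha$. Both are $(\eps,\delta)$-DP. With probability at least $0.9$, the error is $O(\sqrt\alpha)$ for PRISM if $n=\widetilde\Omega(d^{3/2}\log(1/\delta)/(\alpha\eps))$, and for Algorithm~\ref{alg:exp} if
\[
n\ge C\Big(\frac{d\log(d/\alpha)}{\alpha\eps}+\frac{\sqrt{d\log(1/\delta)}\,\log(d/\delta)}{\eps}\Big).
\]
\end{thm}

\begin{proof}
In both cases $n\ge Cd\log(2d)/\alpha$. We show that $S$ is then $(2\alpha,\rho)$-stable with probability at least $0.97$. The theorem follows from Appendix~\ref{app:together} and Theorem~\ref{thm:exp} with $\zeta=0.05$.

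Take $\mu=0$. Let $y_i'=y_i$ if $\|y_i\|_2^2\le100d/\alpha$, and $y_i'=0$ otherwise. Markov's inequality gives $\prob(y_i'\ne y_i)\le\alpha/100$, so $\|\E y_i'\|_2^2\le\alpha/100$ by Cauchy--Schwarz. Hence $\E\|\frac1n\sum_iy_i'\|_2^2\le\alpha/100+d/n\le2\alpha$. Each of the following events has probability at least $0.99$:
\[
|\{i:y_i'\neq y_i\}|\le\alpha n,\qquad
\Big\|\frac1n\sum_iy_i'\Big\|_2^2\le200\alpha,\qquad
\frac1n\sum_iy_i'y_i'^\top\preceq6\I .
\]
The first two claims are Markov's inequality. The third is the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}, in the form that independent matrices $0\preceq X_i\preceq r\I$ with $\sum_i\E X_i\preceq n\I$ satisfy $\prob(\|\sum_iX_i\|_2\ge6n)\le d\,2^{-6n/r}$. Here $r=100d/\alpha$.

Let $G=\{i:x_i=y_i=y_i'\}$, so that $|G|\ge(1-2\alpha)n$. If $A\subseteq G$ and $|A|\ge(1-6\alpha)n$, Cauchy--Schwarz on the complement of $A$ gives $\|\frac1n\sum_{i\in A}x_i\|_2\le\sqrt{200\alpha}+\sqrt{36\alpha}\le2\alpha\rho$. Also $\|\frac1n\sum_{i\in A}x_ix_i^\top-\I\|_2\le5\le2\alpha\rho^2$.
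\end{proof}

\section{The analysis of PRISM and the proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main} from the lemmas}\label{app:together}

\noindent{\bf Privacy.}
The data is read only by $T$ calls to $q_{\rm sub}$, each $(\eps/T,\delta/T)$-DP, and $U_t$ is a function of earlier answers. Composition gives $(\eps,\delta)$-DP.

\medskip\noindent{\bf Accuracy.}
Fix an $(\alpha,\rho)$-stable dataset with $n\ge N(\eps/T,\delta/T,\zeta/(2T))$. Lemma~\ref{lem:round} holds for every $U$, so it applies to each round conditionally on the earlier ones. With probability at least $1-\zeta/2$ all rounds succeed, and then Lemma~\ref{lem:boost} gives $\|\hat\mu-\mu\|_2\le300\alpha\rho$. Under Assumption~\ref{asmp:sg} and \eqref{eq:n}, the bound on $n$ holds, and Lemma~\ref{lem:sg} provides stability with probability at least $1-\zeta/2$.

\medskip\noindent{\bf Run-time.}
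Each round performs $O(1)$ eigendecompositions, $d$ sorts of $n$ numbers and $O(nd^2+d^3)$ further operations. There are $O(\log d)$ rounds. \qed

\subsection{Proof of Lemma~\ref{lem:boost} on boosting}\label{app:boost}

The Golden--Thompson inequality \cite[\S IX.3]{Bhatia} states that $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ for symmetric $X,Y$. Since $Q_t$ is a projection, $e^{-Q_t}=\I-(1-e^{-1})Q_t$. Hence
\[
\Tr e^{-H_t}\;\le\;\big(1-(1-e^{-1})\ip{U_t}{Q_t}\big)\Tr e^{-H_{t-1}}\;\le\;e^{-1/3}\Tr e^{-H_{t-1}} .
\]
Thus $e^{-\lambda_{\min}(H_T)}\le\Tr e^{-H_T}\le de^{-T/3}\le e^{-T/6}$, which means $H_T\succeq(T/6)\I$. It follows that
\[
\|\hat\mu-\mu\|_2=\Big\|H_T^{-1}\sum_{t=1}^TQ_t(\mu_t-\mu)\Big\|_2\le\frac6T\cdot Tr=6r .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:round} on one round}\label{app:round}

\noindent{\bf Privacy.}
By Lemma~\ref{lem:center} and composition, $m$ is $(\eps/3,\delta/3)$-DP. Fix $m$. Then $z_i$ depends on $x_i$ alone, and $\|z_i-m\|_2\le R$ on every input because $W\succeq\I/(2d)$. Changing one sample therefore moves $\bar z$ by at most $2R/n$. In the identity $\Sigma=n^{-2}\sum_{i<j}(z_i-z_j)(z_i-z_j)^\top$ it changes $n-1$ summands, each of Frobenius norm at most $4R^2$. So it moves $\Sigma$ by at most $8R^2/n$ in Frobenius norm. By the Gaussian mechanism, $\tilde\mu$ and $\Sigma+8R^2s\,\Gamma$ are each $(\eps/3,\delta/3)$-DP. Symmetrizing and computing $Q$ are post-processing.

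\medskip\noindent{\bf Accuracy.}
To lighten notation we measure $x_i,z_i,m,\bar z,\tilde\mu$ from $\mu$, so that $\mu=0$. Put $\gamma=\alpha\rho^2$ and let $G$ be as in Definition~\ref{def:stable}.

\smallskip\noindent{\em Step 1: few samples are truncated.}
For every density matrix $V$,
\begin{equation}\label{eq:few}
A_V\triangleq\{i\in G:\|x_i\|_V\le\sqrt2\rho\}\quad\text{satisfies}\quad|A_V|\ge(1-2\alpha)n\ge0.8n .
\end{equation}
Otherwise $G\setminus A_V$ contains a set $J$ of size $\lceil\alpha n\rceil\le2\alpha n$. Applying \eqref{eq:stable} to $G$ and to $G\setminus J$ gives $\frac1n\sum_{i\in J}x_ix_i^\top\preceq2\gamma\I$. The inner product with $V$ then gives $2\gamma<\frac1n\sum_{i\in J}\|x_i\|_V^2\le2\gamma$, a contradiction.

Take $V=u_ju_j^\top$ in \eqref{eq:few}. The second term of $N(\eps,\delta,\zeta)$ ensures $n>10K$ in each call to $q_{\rm center}$, so Lemma~\ref{lem:center} gives $|u_j^\top m|\le3\rho$ for all $j$. Since $\|m\|_W^2$ is a convex combination of the numbers $(u_j^\top m)^2$, we get $\|m\|_W\le3\rho$. Now let $A=A_W$. By the triangle inequality, $z_i=x_i$ for $i\in A$, and $\|z_i\|_W\le8\rho$ for all $i$.

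\smallskip\noindent{\em Step 2: the other samples are small on average under $U$.}
Let $B=\frac1n\sum_{i\notin A}z_iz_i^\top$. This sum has at most $2\alpha n$ terms and $U\preceq2W$, so
\begin{equation}\label{eq:UB}
\ip UB\le2\cdot2\alpha\cdot(8\rho)^2=256\gamma .
\end{equation}
For a unit vector $v$, we use \eqref{eq:stable} on $A$ and Cauchy--Schwarz off $A$ to get
\begin{equation}\label{eq:bias}
|v^\top\bar z|\le\alpha\rho+\sqrt{2\alpha\,v^\top Bv}\;.
\end{equation}
Squaring and using $\alpha\le0.1$ gives $\bar z\bar z^\top\preceq2\alpha\gamma\I+4\alpha B\preceq\gamma\I+B/2$.

\smallskip\noindent{\em Step 3: the noisy covariance reveals $B$.}
Each of $\|g\|_2$ and $\|\Gamma\|_2$ exceeds $2\sqrt d+a$ with probability at most $e^{-a^2/2}$ \cite[Theorem~II.13]{DS}. Take $a=\sqrt{2\log(2/\zeta)}$. The first term of $N(\eps,\delta,\zeta)$ ensures $400ds\,(2\sqrt d+a)\le\alpha$. So with probability at least $1-\zeta$,
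\[
\|\tilde\mu-\bar z\|_2\le\alpha\rho\qquad\text{and}\qquad\|\tilde\Sigma-\Sigma\|_2\le\gamma .
\]
Since $\Sigma=\frac1n\sum_{i\in A}x_ix_i^\top+B-\bar z\bar z^\top$, condition \eqref{eq:stable} shows that $\tilde\Sigma-\I$ is within $2\gamma$ of $B-\bar z\bar z^\top$ in spectral norm. With the bound on $\bar z\bar z^\top$ from Step~2, the matrix $M=\tilde\Sigma-\I+3\gamma\I$ satisfies
\begin{equation}\label{eq:sandwich}
0\preceq B/2\preceq M\preceq B+5\gamma\I .
\end{equation}

\smallskip\noindent{\em Step 4: the two conclusions.}
By definition, $Q$ projects onto the eigenspaces of $M$ with eigenvalue at most $523\gamma$. As $M\succeq0$, we have $523\gamma(\I-Q)\preceq M$. By \eqref{eq:UB} and \eqref{eq:sandwich},
\[
\ip U{\I-Q}\le\frac{256+5}{523}<\frac12 .
\]
For a unit vector $v$ in the range of $Q$, \eqref{eq:sandwich} gives $v^\top Bv\le1046\gamma$. Then \eqref{eq:bias} gives $|v^\top\tilde\mu|\le(2+\sqrt{2092})\alpha\rho\le50\alpha\rho$. \qed

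\subsection{Proof of Lemma~\ref{lem:center} on centering}\label{app:center}

The densities of $\xi$ and $\xi+1$ are within a factor $e^{\eps/2}$ of each other on their common support. Outside it, each has mass
$\prob(\xi\ge K-1)=e^{-\eps(K-1)/2}\,\prob(0\le\xi\le1)\le\delta/2$.
Changing one input changes at most two counts, each by one. So the values of the bins, and hence the output, are $(\eps,\delta)$-DP.

The interval $[a-\sqrt2\rho,a+\sqrt2\rho]$ meets at most two bins. One of them has count at least $0.4n$, hence value greater than $0.3n$. Every bin that misses the interval has count at most $0.2n$, hence value less than $0.3n$. The selected bin therefore meets the interval, and its midpoint is within $(\sqrt2+1.5)\rho<3\rho$ of $a$. \qed

\subsection{Proof of Lemma~\ref{lem:sg} on sub-Gaussian stability}\label{app:sg}

Take $\mu=0$, $L=\log(1/\alpha)$ and $k=d+\log(1/\zeta)$. Then $\alpha^2Ln\ge k$, and in particular $\alpha n\ge1$. Fix a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a vector $b$, or of a symmetric matrix $X$, is at most twice the maximum over the net of $|v^\top b|$, or of $|v^\top Xv|$ \cite[\S4.4]{Ver}. For a unit vector $v$ and an independent $h\sim{\cal N}(0,1)$,
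\begin{equation}\label{eq:mgf}
\E e^{(v^\top y_i)^2/4}=\E e^{h\,v^\top y_i/\sqrt2}\le\E e^{h^2/4}=\sqrt2 .
\end{equation}

\noindent{\em The whole sample.}
By the inequalities of Hoeffding and Bernstein \cite[\S2.6, \S2.8]{Ver}, each of $|\frac1n\sum_iv^\top y_i|$ and $|\frac1n\sum_i(v^\top y_i)^2-1|$ exceeds $a$ with probability at most $2e^{-cn\min\{a,a^2\}}$, where $c>0$ is universal. For $a=C\alpha\sqrt L$ this is at most $2e^{-cCk}$. A union bound over the net gives, with probability at least $1-\zeta/2$,
\[
\Big\|\frac1n\sum_{i=1}^ny_i\Big\|_2\le C\alpha\sqrt L,\qquad
\Big\|\frac1n\sum_{i=1}^ny_iy_i^\top-\I\Big\|_2\le C\alpha L .
\]

\noindent{\em Small subsets.}
There are at most $(e/(3\alpha))^{3\alpha n}\le e^{3\alpha Ln}$ sets $J\subseteq[n]$ with $|J|\le3\alpha n$. For each of them, \eqref{eq:mgf} and Markov's inequality give
$\prob(\sum_{i\in J}(v^\top y_i)^2>C\alpha Ln)\le2^{3\alpha n/2}e^{-C\alpha Ln/4}$.
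Since $\alpha Ln\ge k$, a union bound over $J$ and the net shows that, with probability at least $1-\zeta/2$, all such $J$ satisfy
\[
\Big\|\frac1n\sum_{i\in J}y_iy_i^\top\Big\|_2\le C\alpha L,
\qquad\text{and so, by Cauchy--Schwarz,}\qquad
\Big\|\frac1n\sum_{i\in J}y_i\Big\|_2\le C\alpha\sqrt L .
\]
Let $G=\{i:x_i=y_i\}$. For $A\subseteq G$ with $|A|\ge(1-3\alpha)n$, subtract the sums over $J=[n]\setminus A$ from the sums over $[n]$. This gives \eqref{eq:stable} with $\rho=C_0\sqrt L$. \qed

\section{The analysis of Algorithm~\ref{alg:exp} and the proof of Theorem~\ref{thm:exp}}\label{app:exp}

\noindent{\bf Privacy.}
By advanced composition \cite[Theorem~3.20]{DR}, $d$ queries that are each $(\eps/(4\sqrt{2d\log(2/\delta)}),\delta/(2d))$-DP are together $(\eps/2,\delta)$-DP. This covers $m$. If $f$ has sensitivity $\Delta$, then sampling from a fixed ball with density proportional to $e^{-\eps'f/(2\Delta)}$ is $(\eps',0)$-DP \cite{MT}. Here $\Delta=20\rho/n$ and $\eps'=\eps/2$.

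\medskip\noindent{\bf Accuracy.}
Measure all points from $\mu$. By \eqref{eq:few} and Lemma~\ref{lem:center}, $\|m\|_2\le3\rho\sqrt d$, so the sampling ball contains $\{\theta:\|\theta\|_2\le\alpha\rho\}$. For a unit vector $v$, the function $h_v(a)=\frac1n\sum_i\psi(v^\top x_i+a)$ is nondecreasing, and $f(\theta)=\max_vh_v(-v^\top\theta)$. When $0\le a\le8\rho$, no term with $i\in A_{vv^\top}$ is clipped. There are at most $2\alpha n$ other terms, each of size at most $10\rho$. By \eqref{eq:stable} and \eqref{eq:few},
\[
0.8a-21\alpha\rho\;\le\;h_v(a)\;\le\;a+21\alpha\rho .
\]
Thus $f(\theta)\le22\alpha\rho$ when $\|\theta\|_2\le\alpha\rho$. When $\|\theta\|_2\ge60\alpha\rho$, the choice $v=-\theta/\|\theta\|_2$ gives $f(\theta)\ge h_v(60\alpha\rho)\ge27\alpha\rho$. Comparing the volumes of the two balls,
\[
\prob\big(\|\hat\mu\|_2\ge60\alpha\rho\big)\le\big(4\sqrt d/\alpha\big)^d\,e^{-\eps\alpha n/16}\le\zeta .
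\]
\qed

\end{document}
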